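# Optimal Interactive Learning with Random Counter-examples When No Hypothesis Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from random counter-examples (LRC), a learner proposes hypotheses from a class $H$, and a teacher answers each rejected proposal with a random example that it misclassifies. Earlier bounds in this model assume that the target belongs to $H$. We remove this assumption and determine the optimal learning time, including its leading constant.

Let the labels be arbitrary, possibly noisy and non-binary, and let the teacher's error tolerance be at least $\alpha>1$ times the least error in $H$. We prove that the minimax expected number of counter-examples for classes of size $n$ is
$$(1+o(1))\,\frac{\ln n}{C(\alpha)},$$
where $C(\alpha)$ is the capacity, in nats, of the binary symmetric channel with crossover probability $1/(2\alpha)$. The bound does not depend on how small the tolerance is. We also prove that, over arbitrary label sets, the Littlestone dimension bounds the learning time if and only if $\alpha>2$.

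## 1. Introduction

A deployed classifier is often improved through reports of its mistakes. Each report is costly, and every replacement classifier must come from the same family of models. Angluin and Dohrn (2017) formalized this situation as the LRC model and showed that $\log_2|H|$ expected counter-examples suffice for binary classes. Bhatia (2018) gave faster algorithms with $O(\log|H|)$ learning time for non-binary classes. Later work replaced $\log|H|$ by the Littlestone dimension $\operatorname{Ldim}(H)$.

All these results require some hypothesis to be exactly right. Their algorithms discard every hypothesis that contradicts a counter-example, so one noisy label can remove the best hypothesis. We allow arbitrary labels and ask the learner to reach the teacher's error tolerance $\tau$. The only assumption on the labels is that some hypothesis has error at most $\tau/\alpha$. The original LRC model is the case $\tau=0$.

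Write $\operatorname{ent}(\eta)=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$ and
$$C(\alpha)=\ln 2-\operatorname{ent}\!\left(\frac1{2\alpha}\right).$$
We prove the following.

- **Balanced learning algorithm (main result).** For every fixed $\alpha>1$ and every class of size $n$, the expected learning time is at most $\ln n/C(\alpha)+O_\alpha((\ln n)^{4/5})$ (Theorem 11). The leading term tends to $\log_2 n$ as $\alpha\to\infty$.

- **Matching lower bound.** No learner can guarantee less than $\ln n/C(\alpha)-O_\alpha(\ln\ln n)$, even with binary labels (Theorem 12).

- **Threshold for the Littlestone dimension.** For $\alpha>2$, expected time $O_\alpha(\operatorname{Ldim}(H))$ suffices, whatever the number of labels. For $\alpha\le2$, the learning time is unbounded on classes of dimension one (Theorems 15 and 16).

- **Median learning algorithm.** A deterministic rule using $O(|H||X|)$ operations per round, where $X$ is the set of examples, has logarithmic learning time for $\alpha>3$. In the original model it needs at most $\log_2|H|$ expected counter-examples (Theorem 4). Bhatia's Majority algorithm has the same cost per round and the bound $\log_{4/3}|H|\approx2.41\log_2|H|$.

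## 2. Related Work

Equivalence queries are due to Angluin (1988). The closest results to ours are those of Angluin and Dohrn (2017) and Bhatia (2018), and two later improvements. Chase, Freitag and Reyzin (2023), following Chase and Freitag (2020), proved the bound $2\operatorname{Ldim}(H)$ for binary classes. Braverman, Livni, Mansour, Moran and Nissim (2026) proved $O(\operatorname{Ldim}(H))$ for multiclass problems and for all symmetric teachers, a family that includes the LRC teacher. Each of these results assumes that the target is in $H$. We treat only random counter-examples.

Noise has been studied in other query models. Balcan and Hanneke (2012) treat agnostic learning with class-conditional queries. Emamjomeh-Zadeh and Kempe (2017) obtain a capacity-type bound when each answer is correct with a fixed probability above $1/2$. For classification, their queries may lie outside $H$. In our model the queries must lie in $H$, and for $\alpha<2$ most counter-examples to a query may contradict the best hypothesis.

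We borrow several tools:

- multiplicative weights (Littlestone and Warmuth, 1994) and the idea of querying a weighted median (Emamjomeh-Zadeh, Kempe and Singhal, 2016);
- the comparison of scores used by Bhatia and by Braverman et al., which Lemma 2 extends to arbitrary labels;
- implicit weight updates (Kulis and Bartlett, 2010) and the analysis of gradient descent for squared loss (Cesa-Bianchi, Long and Warmuth, 1996);
- weighted copies of Littlestone's (1988) algorithm (Auer and Long, 1999; Ben-David, Pál and Shalev-Shwartz, 2009).

The class in Theorem 16 is a variant of one due to Daniely, Sabato, Ben-David and Shalev-Shwartz (2015).

## 3. Learning Models

Let $X$ and $Y$ be finite sets, and let $H\subseteq Y^X$ have size $n\ge2$. As in LRC, the learner knows a distribution $\mathbb P$ of full support on $X$. The teacher holds an unknown distribution $\mathbb D$ on $X\times Y$ whose marginal on $X$ is $\mathbb P$. For $f:X\to Y$, put
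$$\operatorname{err}(f)=\mathbb D(f(x)\ne y).$$
Fix $h^*\in H$ of least error, and write $\mathrm{OPT}=\operatorname{err}(h^*)$.

The teacher has a tolerance $\tau\ge0$. When the learner queries $h\in H$, the teacher accepts if $\operatorname{err}(h)\le\tau$, and learning ends. Otherwise the teacher returns a fresh sample from $\mathbb D_h$, which is $\mathbb D$ conditioned on $h(x)\ne y$. The *learning time* is the number of counter-examples returned. Up to the treatment of equality, this is the acceptance rule of Bhatia's PAC-LRC model.

We call $\mathbb D$ *$\alpha$-admissible* if $\mathrm{OPT}\le\tau/\alpha$. The learner may know $\tau$ and $\alpha$. The minimax learning time is
$$N(n,\alpha)=\sup_{\substack{X,Y,\mathbb P,\tau\\ |H|=n}}\ \inf_{\text{learner}}\ \sup_{\alpha\text{-admissible }\mathbb D}\ \mathbb E[\text{learning time}].$$
Every algorithm below stops as soon as any of its queries is accepted.

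## 4. Algorithmic Results

Section 4.1 fixes notation, and Section 4.2 analyzes the Median algorithm. Sections 4.3 and 4.4 develop the two further parts of the Balanced algorithm, which is analyzed in Section 4.5. Section 4.6 proves the lower bound, and Section 4.7 treats the Littlestone dimension.

### 4.1 Preliminaries

**Definition.** The *distance* between two functions is $d(f,g)=\mathbb P(f(x)\ne g(x))$.

The learner can compute distances. They satisfy
$$|\operatorname{err}(f)-\operatorname{err}(g)|\le d(f,g)\le\operatorname{err}(f)+\operatorname{err}(g).\tag{1}$$

**Definition.** If $\operatorname{err}(a)>0$, let
$$\phi_{a,f}(x,y)=\mathbf 1[f(x)=y]-\mathbf 1[f(x)=a(x)],\qquad s(a,f)=\mathbb E_{\mathbb D_a}\phi_{a,f}\in[-1,1].$$

**Lemma 1.** *If $\operatorname{err}(a)>0$, then $\operatorname{err}(f)=d(f,a)-\operatorname{err}(a)\,s(a,f)$.*

*Proof.* Checking the cases $a(x)=y$ and $a(x)\ne y$ gives
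$$\mathbf 1[f(x)\ne y]=\mathbf 1[f(x)\ne a(x)]-\mathbf 1[a(x)\ne y]\,\phi_{a,f}(x,y).$$
Take expectations under $\mathbb D$. ∎

### 4.2 Median Learning Algorithm

**Definition.** A distribution $v$ on functions has *votes* $p_x(y)=v\{g:g(x)=y\}$. A *median* of $v$ is a hypothesis $h\in H$ maximizing $\mathbb E_{x\sim\mathbb P}\,p_x(h(x))$.

**Definition.** For $0\le r<1/3$, with $0\ln0=0$, let
$$\beta(r)=\frac{r(1+r)}{(1-r)^2}\in[0,1),\qquad \Gamma(r)=r\ln\frac{2r}{1-r}+(1-r)\ln\frac{2(1-r)}{1+r}.$$

The number $\Gamma(r)$ is the relative entropy between Bernoulli distributions with means $r$ and $(1-r)/2$. Thus $\Gamma$ is positive and continuous, and $\Gamma(0)=\ln2$.

> **Algorithm 1: Median learning algorithm,** with parameter $r$ and prior $\mathbb Q$ on $H$.
>
> Set $v=\mathbb Q$ and repeat:
> 1. Query a median $h$ of $v$, and receive $(x,y)$.
> 2. Multiply $v(g)$ by $\beta(r)$ for every $g$ with $g(x)\ne y$, and normalize.

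Lemma 2 bounds the vote for the returned label. Lemma 3 turns this into growth of the weight of $h^*$.

**Lemma 2.** *If $h$ is a median and $\operatorname{err}(h)>0$, then*
$$\mathbb E_{\mathbb D_h}\,p_x(y)\le\frac12\left(1+\frac{\mathrm{OPT}}{\operatorname{err}(h)}\right),\qquad \mathbb D_h(h^*(x)\ne y)\le\frac{\mathrm{OPT}}{\operatorname{err}(h)}.$$

*Proof.* The second inequality follows from the definition of $\mathbb D_h$. For the first, we claim that
$$\mathbf 1[h(x)\ne y]\,(2p_x(y)-1)\le p_x(h^*(x))+\mathbf 1[h^*(x)\ne y]-p_x(h(x)).$$
The right side is at least $p_x(y)-p_x(h(x))$. This difference is zero if $h(x)=y$, and at least $2p_x(y)-1$ otherwise, which proves the claim. Since $h$ is a median, the expectation of the right side under $\mathbb D$ is at most $\mathrm{OPT}$. Divide by $\operatorname{err}(h)$. ∎

**Lemma 3.** *If the median $h$ is rejected and $\mathrm{OPT}\le r\operatorname{err}(h)$, the round increases $\ln v(h^*)$ by at least $\Gamma(r)$ in expectation.*

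*Proof.* Write $\beta=\beta(r)$. The increase equals
$$\mathbf 1[h^*(x)\ne y]\ln\beta-\ln\big(\beta+(1-\beta)p_x(y)\big).$$
If $r=0$, the first term is almost surely absent. By Lemma 2 and Jensen's inequality, the expectation is at least
$$r\ln\beta-\ln\Big(\beta+(1-\beta)\frac{1+r}2\Big)=r\ln\beta-\ln\frac{1+r}{2(1-r)}=\Gamma(r).\qquad∎$$

**Theorem 4.** *If $\mathrm{OPT}\le r\tau$ with $0\le r<1/3$, Algorithm 1 has expected learning time at most $\ln(1/\mathbb Q(h^*))/\Gamma(r)$. For $r=0$ this is $\log_2(1/\mathbb Q(h^*))$. Each round uses $O(|H||X|)$ arithmetic operations.*

*Proof.* Lemma 3 applies to every rejected query. Let $T$ be the learning time. Since $\ln v(h^*)\le0$, summing over the first $k$ rounds gives
$$0\ge\ln\mathbb Q(h^*)+\Gamma(r)\,\mathbb E\min(T,k).$$
Let $k\to\infty$. For the cost, one pass over the values $h(x)$ computes the votes, and a second pass finds a median. ∎

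### 4.3 Measuring the Error of a Hypothesis

In Sections 4.3–4.5, fix $\alpha\in(1,\infty)$, a tolerance $\tau>0$ and an $\alpha$-admissible $\mathbb D$. Implicit constants depend only on $\alpha$, and $n$ is large enough in terms of $\alpha$. Put
$$C=C(\alpha),\quad \gamma=1-1/\alpha,\quad L=\ln n,\quad \delta=L^{-1/5},\quad m=\lceil10\delta^{-2}\ln L\rceil.$$
Since $C<\ln2$, we can fix $K\ge4$ with $\Gamma(1/K)\ge C$. Let $K_1=2K+1$ and $K_2=2K_1+3$.

**Definition.** A hypothesis is *near* if its error is at most $K\tau$.

Algorithm 1 with $r=1/K$ progresses at rate $C$ whenever its median is not near. For near hypotheses we will need numerical estimates of errors. A counter-example is a conditional sample and does not reveal the error directly. However, Lemma 1 applied to three separated hypotheses determines all three errors.

> **Algorithm 2: Measure$(h)$.**
> 1. From $\{g\in H:d(g,h)\le(K+1)\tau\}$, greedily select hypotheses at pairwise distances greater than $\gamma\tau$. Stop at three, or when no more can be added.
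> 2. If fewer than three were selected, query each and return *fail*.
> 3. Otherwise query each of $g_1,g_2,g_3$ exactly $m$ times. For $i\ne j$, let $\hat s_{ij}$ be the average of $\phi_{g_i,g_j}$ over the counter-examples to $g_i$.
> 4. Seek $\hat\lambda_1,\hat\lambda_2,\hat\lambda_3\in[0,K_1\tau]$ such that
> $$|\hat\lambda_j+\hat s_{ij}\hat\lambda_i-d(g_i,g_j)|\le K_1\delta\tau\quad\text{for all }i\ne j.$$
> Return $(g_1,\hat\lambda_1)$ if they exist, and *fail* otherwise.

A call is *inaccurate* if it completes step 3 and some $\hat s_{ij}$ differs from $s_{ij}=s(g_i,g_j)$ by more than $\delta$. By Hoeffding's inequality, this has probability at most $12e^{-m\delta^2/2}\le12L^{-5}$.

**Lemma 5.** *Consider a call that is not inaccurate and in which no query is accepted.*

1. *If $h$ is near, the call does not fail.*
2. *If the call returns $(a,\hat\lambda)$, then $|\hat\lambda-\operatorname{err}(a)|=O(\delta\tau)$, whether or not $h$ is near.*

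*Proof.* Write $\lambda_i=\operatorname{err}(g_i)$ and $d_{ij}=d(g_i,g_j)$. Lemma 1 gives $\lambda_j+s_{ij}\lambda_i=d_{ij}$.

Suppose $h$ is near. By (1), the set in step 1 contains $h^*$. If fewer than three hypotheses were selected, one of them would be within $\gamma\tau$ of $h^*$. Its error would be at most $\tau/\alpha+\gamma\tau=\tau$, so it would be accepted. Hence three are selected. Their errors are at most $K_1\tau$ by (1), so $\hat\lambda_i=\lambda_i$ is a solution in step 4. This proves part 1.

For part 2, put $\varepsilon_0=2K_1\delta\tau$ and $z_i=\hat\lambda_i-\lambda_i$. Any solution in step 4 satisfies
$$|\hat\lambda_j+s_{ij}\hat\lambda_i-d_{ij}|\le\varepsilon_0,\qquad\text{and hence}\qquad|z_j+s_{ij}z_i|\le\varepsilon_0.\tag{2}$$
In particular, $|z_1|\le|z_i|+\varepsilon_0$ for every $i$.

Choose $i\ne j$ with $z_iz_j\ge0$, which is possible among three numbers. Put $\sigma=(1+s_{ij})+(1+s_{ji})$, a sum of two nonnegative terms. Adding the second inequality of (2) for $(i,j)$ and $(j,i)$ gives
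$$\sigma\min(|z_i|,|z_j|)\le|(1+s_{ij})z_i+(1+s_{ji})z_j|\le2\varepsilon_0.$$
Adding the first inequality for the same pairs gives
$$\sigma K_1\tau\ge(1+s_{ij})\hat\lambda_i+(1+s_{ji})\hat\lambda_j\ge2d_{ij}-2\varepsilon_0\ge\gamma\tau.$$
Therefore $|z_1|\le\varepsilon_0(1+2K_1/\gamma)=O(\delta\tau)$. ∎

### 4.4 A Balanced Weight Update

This section constructs the update that gains $C$ per counter-example. Choose $B>0$ with $\tanh B=\gamma$. Since $(1\pm\gamma)/2=e^{\pm B}/(2\cosh B)$,
$$C=B\gamma-\ln\cosh B.\tag{3}$$

**Definition.** For $0\le q<1$ and $t\ge0$, let
$$M(q,t)=qe^t+(1-q)e^{-tq/(1-q)}.$$
Equivalently, $M(q,t)=\mathbb E\exp\big(t\frac{I-q}{1-q}\big)$ for a Bernoulli variable $I$ of mean $q$.

**Lemma 6.** *The function $M$ is nondecreasing in each argument. For $0<q<1$, the equation $M(q,t)=\cosh B$ has a unique solution $t(q)>0$. This solution is continuous and decreasing in $q$, satisfies $t(1/2)=B$, and tends to infinity as $q\to0$. Moreover,*
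$$t(q)+t(1-q)\ge2B.$$

*Proof.* For $0<q<1$ and $t>0$, put
$$z=\ln\frac q{1-q},\qquad \kappa=\frac t{1-q},\qquad \omega(\kappa)=1-\frac\kappa{e^\kappa-1}.$$
Differentiating in the coordinates $(z,t)$ gives
$$\partial_tM=qe^t(1-e^{-\kappa})>0,\qquad \partial_zM=(1-q)\,\omega(\kappa)\,\partial_tM>0.$$
Also $M(q,0)=M(0,t)=1$, $M(1/2,t)=\cosh t$, and $M(q,t)\to\infty$ as $t\to\infty$. These facts prove everything except the last inequality.

Along the curve $t=t(q)$,
$$-\frac{dt}{dz}=(1-q)\,\omega(\kappa)=t\,\frac{\omega(\kappa)}\kappa.\tag{4}$$
The function $\omega$ is increasing. The function $\omega(\kappa)/\kappa$ is decreasing, because its derivative is $-\kappa^{-2}+(2\sinh(\kappa/2))^{-2}<0$.

Compare two points of the curve. At the point with larger $z$, both $1-q$ and $t$ are smaller. If $\kappa$ is also smaller there, the middle expression in (4) is smaller. If it is not, the last expression in (4) is smaller. So $-dt/dz$ is decreasing, and $t$ is convex in $z$. Replacing $q$ by $1-q$ negates $z$, and therefore $t(q)+t(1-q)\ge2t(1/2)=2B$. ∎

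**Definition.** For $0<q\le1/2$, let $\xi(q)=\min\{B,\,t(q)-B\}$, and let $\xi(0)=B$.

By Lemma 6, $\xi$ is continuous, equals $B$ on some interval $[0,q_0]$ with $q_0>0$, and vanishes at $1/2$. For $0<q\le1/2$, it satisfies
$$0\le\xi(q)\le B,\qquad B+\xi(q)\le t(q),\qquad B-\xi(q)\le t(1-q).\tag{5}$$

**Definition.** Let $p$ be a distribution on $Y$. If some label $y_0$ has $p(y_0)=1-q>1/2$, put
$$b_p(u)=\xi(q)\,\big(\mathbf 1[u\ne y_0]-q\big).$$
Otherwise put $b_p=0$. For labels $u,y$ with $p(y)<1$, let
$$Z_p(u,y)=\frac{B\,(\mathbf 1[u=y]-p(y))+b_p(u)}{1-p(y)}.$$

The function $b_p(u)$ is continuous in $p$, and $\mathbb E_{u\sim p}b_p(u)=0$.

**Lemma 7.** *If $p(y)<1$, then $|Z_p(u,y)|=O(1)$ and $\mathbb E_{u\sim p}\,e^{Z_p(u,y)}\le\cosh B$.*

*Proof.* Write $Z=Z_p(u,y)$ and $W=(\mathbf 1[u=y]-p(y))/(1-p(y))$. When $y_0$ exists, write $\xi=\xi(q)$.

*Case 1: no label has probability above $1/2$.* Then $Z=BW$, so $\mathbb Ee^Z=M(p(y),B)\le M(1/2,B)=\cosh B$.

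*Case 2: $y=y_0$.* Then $b_p(u)=-\xi(\mathbf 1[u=y]-p(y))$, so $Z=(B-\xi)W$. By (5), $\mathbb Ee^Z=M(1-q,B-\xi)\le\cosh B$.

*Case 3: $y_0$ exists and $y\ne y_0$.* Then $p(y)\le q$. Put
$$W'=\frac{\mathbf 1[u\ne y_0]-q}{1-q},\qquad \sigma=\frac{1-q}{1-p(y)}\le1.$$
We have $Z=BW+\xi\sigma W'$. Convexity of the exponential gives
$$\mathbb Ee^Z\le\frac B{B+\xi}M\big(p(y),B+\xi\big)+\frac\xi{B+\xi}M\big(q,\sigma(B+\xi)\big).$$
By monotonicity and (5), this is at most $M(q,B+\xi)\le\cosh B$.

In Cases 1 and 3, $p(y)\le1/2$, so $|Z|\le4B$. In Case 2, $Z=0$ when $q\le q_0$, and $|Z|\le B/q_0$ otherwise. ∎

The term $b_p$ averages to zero over hypotheses, but it may work against $h^*$. The next lemma compensates for this in advance. For a distribution $w$ on hypotheses with votes $p_x$, define
$$R_w(g)=\mathbb E_{x\sim\mathbb P}\,b_{p_x}(g(x)).$$

**Lemma 8.** *Let $v$ be a positive distribution on $G\subseteq H$, and let $\bar e:G\to(0,\infty)$. Put $\Lambda_w=\sum_gw(g)\bar e(g)$. There is a positive distribution $w$ on $G$ such that*
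$$\ln w(g)\ge\ln v(g)-R_w(g)/\Lambda_w\quad\text{for all }g\in G.$$

*Proof.* Send $w$ to the distribution proportional to $v(g)e^{-R_w(g)/\Lambda_w}$. This is a continuous map from the simplex to itself, so Brouwer's theorem gives a fixed point $w$. Let $S$ be its normalizing constant. Since $\sum_gw(g)R_w(g)=0$, Jensen's inequality gives
$$1=\sum_gv(g)=S\sum_gw(g)e^{R_w(g)/\Lambda_w}\ge S.$$
The claim follows from $w(g)=v(g)e^{-R_w(g)/\Lambda_w}/S$. ∎

### 4.5 Balanced Learning Algorithm

Suppose the learner could query $h$ with probability proportional to $w(h)\operatorname{err}(h)$. The factor $\operatorname{err}(h)$ would cancel the normalization in $\mathbb D_h$. Ignoring acceptance, the counter-example would then have probability proportional to $\mathbb D(x,y)(1-p_x(y))$, and the factor $1-p_x(y)$ would cancel the denominator of $Z$. The algorithm approximates this rule by learning the errors as it runs.

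**Definition.** Give real functions on $X\times Y$ the inner product
$$\langle f,f'\rangle=\frac1\tau\sum_{x,y}\mathbb P(x)f(x,y)f'(x,y).$$
For a reference hypothesis $a$, let
$$\chi_g(x,y)=\mathbf 1[g(x)=y]-\mathbf 1[a(x)=y],\qquad \theta^*(x,y)=\mathbb D(y\mid x)-\mathbf 1[a(x)=y].$$

Expanding the inner product and applying Lemma 1 gives
$$\tau\langle\chi_g,\theta^*\rangle=d(g,a)+\operatorname{err}(a)-\operatorname{err}(g)=\operatorname{err}(a)\,(1+s(a,g)).\tag{6}$$
Also $\|\chi_g\|^2=2d(g,a)/\tau$. Since $\sum_y\theta^*(x,y)^2\le2(1-\mathbb D(a(x)\mid x))$, we have $\|\theta^*\|^2\le2\operatorname{err}(a)/\tau$.

> **Algorithm 3: Balanced learning algorithm.**
>
> Run independent epochs of at most $\lceil L^2\rceil$ rounds each. An epoch starts in Phase 1 with $v$ uniform on $H$.
>
> **A round of Phase 1.** Let $h$ be a median of $v$. With probability $1-\delta^4$, perform a round of Algorithm 1 with $r=1/K$. Otherwise call Measure$(h)$. If the call returns $(a,\hat\lambda)$, condition $v$ on
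> $$G=\{g\in H:d(g,a)\le(K_1+2)\tau\},$$
> set $\theta=0$, and move to Phase 2.
>
> **A round of Phase 2.**
> 1. For $g\in G$, let $\bar e(g)$ be the point of $[\tau,K_2\tau]$ closest to $d(g,a)+\hat\lambda-\tau\langle\chi_g,\theta\rangle$.
> 2. Obtain $w$ from $v$ and $\bar e$ by Lemma 8. Let $p_x$ be its votes.
> 3. With probability $\delta$, do the following. Draw $g\sim w$, query $a$, and receive $(x,y)$. Put $\psi=(\hat\lambda/\tau)(1+\phi_{a,g}(x,y))$. Replace $\theta$ by the projection of $\theta-\delta^2(\langle\chi_g,\theta\rangle-\psi)\chi_g$ onto the ball $\{\theta:\|\theta\|^2\le K_2\}$.
> 4. Query $h\in G$ with probability $w(h)\bar e(h)/\Lambda_w$. On receiving $(x,y)$, set $v(g)\propto w(g)\exp Z_{p_x}(g(x),y)$.

Lemma 9 shows that a round of Phase 2 gains $C$, up to a loss caused by the error estimates. Lemma 10 shows that step 3 pays for this loss.

In both lemmas, assume that the call leading to Phase 2 was not inaccurate. Then $a$ has been rejected, and Lemma 5 gives $\operatorname{err}(a)\le(K_1+1)\tau$. Consequently $h^*\in G$, every member of $G$ has error at most $K_2\tau$, and $\|\theta^*\|^2\le K_2$.

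Expectations are conditional on the start of the round. Put $\zeta_g=\langle\chi_g,\theta-\theta^*\rangle$, with $\theta$ taken at that time. Let $\pi$ be the probability of acceptance in step 4. If that query is accepted, set $v=w$ for the analysis.

**Lemma 9.** *A round of Phase 2 increases $\ln v(h^*)$ in expectation by at least*
$$C-O\big(\delta+\pi+\mathbb E_{g\sim w}|\zeta_g|\big).$$

*Proof.* Write $\Lambda=\Lambda_w$ and $R=R_w(h^*)$. Put
$$\bar\lambda=\sum_gw(g)\operatorname{err}(g),\qquad \Delta=\frac1\tau\sum_gw(g)\,|\bar e(g)-\operatorname{err}(g)|.$$
By Lemmas 7 and 8, the increase is at least
$$-R/\Lambda+\mathbf 1[\text{rejection}]\,Z_{p_x}(h^*(x),y)-\ln\cosh B.\tag{7}$$

Let $z(h)=\mathbb E_{\mathbb D_h}Z_{p_x}(h^*(x),y)$, with $z(h)=0$ if $\operatorname{err}(h)=0$. The hypotheses that misclassify $(x,y)$ have total weight $1-p_x(y)$. Hence
$$\begin{aligned}\sum_hw(h)\operatorname{err}(h)z(h)&=\mathbb E_{\mathbb D}\Big[B\big(\mathbf 1[h^*(x)=y]-p_x(y)\big)+b_{p_x}(h^*(x))\Big]\\&=B(\bar\lambda-\mathrm{OPT})+R.\end{aligned}$$
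Pairs with $p_x(y)=1$ cause no difficulty: there $h^*(x)=y$, and the bracket is zero.

We have $|z(h)|=O(1)$, $\Lambda\ge\tau$ and $|\bar\lambda-\Lambda|\le\tau\Delta$. So the middle term of (7) has expectation at least
$$\frac1\Lambda\sum_hw(h)\bar e(h)z(h)-O(\pi)\ \ge\ \frac{B(\Lambda-\mathrm{OPT})+R}\Lambda-O(\Delta+\pi).$$
The terms in $R$ cancel in (7), and $\mathrm{OPT}/\Lambda\le1/\alpha$. By (3), the expected increase is at least $C-O(\Delta+\pi)$.

It remains to bound $\Delta$. By (6), the quantity $d(g,a)+\hat\lambda-\tau\langle\chi_g,\theta\rangle$ equals
$$\operatorname{err}(g)+\big(\hat\lambda-\operatorname{err}(a)\big)-\tau\zeta_g.$$
If $\operatorname{err}(g)>\tau$, then $\operatorname{err}(g)\in[\tau,K_2\tau]$, so $|\bar e(g)-\operatorname{err}(g)|\le\tau(|\zeta_g|+O(\delta))$. The other hypotheses have total weight at most $K_2\pi$, because $\bar e(g)/\Lambda\ge1/K_2$. Each of them has $|\bar e(g)-\operatorname{err}(g)|\le K_2\tau$. Thus $\Delta\le\mathbb E_{g\sim w}|\zeta_g|+O(\delta+\pi)$. ∎

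**Lemma 10.** *A round of Phase 2 decreases $\delta^{-4}\|\theta-\theta^*\|^2$ in expectation by at least $\delta^{-1}\mathbb E_{g\sim w}\zeta_g^2-O(\delta)$.*

*Proof.* Suppose step 3 is performed, and condition on $g$. By (6) and Lemma 5, $\mathbb E\psi=\langle\chi_g,\theta^*\rangle+O(\delta)$. The quantities $\|\chi_g\|$, $\|\theta\|$ and $|\psi|$ are $O(1)$. Projection does not increase the distance to $\theta^*$. So the expected change in $\|\theta-\theta^*\|^2$ is at most
$$-2\delta^2\zeta_g^2+O(\delta^3|\zeta_g|)+O(\delta^4)\le-\delta^2\zeta_g^2+O(\delta^4).$$
Average over $g$, and multiply by $\delta^{-4}$ and by the probability $\delta$ of the step. ∎

**Theorem 11 (main theorem).** *Fix $\alpha\in(1,\infty)$. For every $H$, $\mathbb P$ and $\tau\ge0$, there is a learner whose expected learning time on every $\alpha$-admissible $\mathbb D$ is at most*
$$\frac{\ln|H|}{C(\alpha)}+O_\alpha\big((\ln|H|)^{4/5}\big).$$

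*Proof.* If $\tau=0$, apply Theorem 4 with $r=0$ and the uniform prior. If $n$ is bounded in terms of $\alpha$, query every hypothesis. Otherwise use Algorithm 3.

Consider one epoch. Let $T$ count its rounds up to and including the first inaccurate call, or all its rounds if there is no such call. Define
$$\Phi=\begin{cases}\ln v(h^*)-K_2\delta^{-4}&\text{in Phase 1},\\ \ln v(h^*)-\delta^{-4}\|\theta-\theta^*\|^2&\text{in Phase 2}.\end{cases}$$
Leave $\Phi$ unchanged in a Phase 1 round that contains an acceptance or an inaccurate call. Initially $\Phi=-L-K_2\delta^{-4}$, and always $\Phi\le0$. The move to Phase 2 does not decrease $\Phi$, since $h^*\in G$ and $\|\theta^*\|^2\le K_2$. The first $T$ rounds are of three kinds.

*Phase 1, with a median that is not near.* Here $\operatorname{err}(h)>K\tau\ge K\cdot\mathrm{OPT}$. By Lemma 3, the expected increase of $\Phi$ is at least $(1-\delta^4)C$.

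*Phase 1, with a near median.* The increase is at least $\ln\beta(1/K)=-O(1)$. With probability $\delta^4$, the round calls Measure. By Lemma 5, that call ends learning, starts Phase 2, or is inaccurate. So the expected number of rounds of this kind is at most $\delta^{-4}$.

*Phase 2.* For any constant $A$, we have $A|\zeta|\le\zeta^2/\delta+A^2\delta/4$. Lemmas 9 and 10 therefore give an expected increase of at least $C-O(\delta+\pi)$. The sum of the values $\pi$ over the rounds has expectation at most $1$, since acceptance happens at most once.

Summing the expected increases gives $(C-O(\delta))\,\mathbb ET\le L+O(\delta^{-4})$. Since $\delta L=\delta^{-4}=L^{4/5}$,
$$\mathbb ET\le L/C+O(L^{4/5}).$$

Given the past, a round makes at most $1+\delta+3m\delta^4=1+O(\delta)$ queries in expectation. So the first $T$ rounds make at most $L/C+O(L^{4/5})$ expected queries. An inaccurate call occurs in the epoch with probability $O(L^{-3})$, and an epoch never makes more than $3m\lceil L^2\rceil=O(L^3)$ queries. The later rounds therefore add $O(1)$ in expectation.

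An epoch without acceptance has an inaccurate call or has $T=\lceil L^2\rceil$. By Markov's inequality, this has probability $O(1/L)$. The epochs are independent and identically distributed, so restarting multiplies the expected cost by $1+O(1/L)$. ∎

### 4.6 Lower Bound on the Learning Time of Any Algorithm

**Theorem 12.** *For $n\ge2$ and $\alpha\in(1,\infty)$, the number $N=N(n,\alpha)$ satisfies*
$$C(\alpha)N+\ln(N+1)+1\ge\ln n,$$
*even when only binary classes are allowed. Consequently, as $n\to\infty$,*
$$\frac{\ln n}{C(\alpha)}-O_\alpha(\ln\ln n)\ \le\ N(n,\alpha)\ \le\ \frac{\ln n}{C(\alpha)}+O_\alpha\big((\ln n)^{4/5}\big).$$

*Proof.* Let $\mathbb P$ be uniform on $X=\{0,1\}^n$, and let $h_i(x)=x_i$. Fix $0<\tau<1/2$ and put $\eta=\tau/\alpha$. Under $\mathbb D^i$, the label is $x_i$, flipped independently with probability $\eta$. Then $h_i$ has error $\eta$, and every other hypothesis has error $1/2$. So $\mathbb D^i$ is admissible, and only $h_i$ is accepted.

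For comparison, let $\mathbb D^0$ have a uniform label independent of $x$. Under $\mathbb D^0$ every query is rejected.

Let $j\ne i$. Under both $\mathbb D^i$ and $\mathbb D^0$, a counter-example to $h_j$ has uniform $y$, has $x_j=1-y$, and has independent uniform coordinates outside $\{i,j\}$. The event $x_i\ne y$ is independent of these. It has probability $\eta$ under $\mathbb D^i$ and $1/2$ under $\mathbb D^0$. So the relative entropy of the first counter-example law with respect to the second is $c=\ln2-\operatorname{ent}(\eta)$.

Fix a learner, extended arbitrarily to transcripts on which it is undefined. Let $T_i$ be the number of counter-examples received before $h_i$ is first queried. Under $\mathbb D^i$ this is the learning time. Put $\mu=\frac1n\sum_i\mathbb E_iT_i>0$. We may assume $\mu<\infty$.

Let $f(k)=\mu^k/(\mu+1)^{k+1}$ for integers $k\ge0$, and let $f(\infty)=0$. Let $S_i$ be the log-likelihood ratio of the first $T_i$ answers under $\mathbb D^i$ against $\mathbb D^0$. Wald's identity gives $\mathbb E_iS_i=c\,\mathbb E_iT_i$. By change of measure and Jensen's inequality,
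$$\ln\mathbb E_0f(T_i)\ge\ln\mathbb E_i\big[f(T_i)e^{-S_i}\big]\ge\mathbb E_i\ln f(T_i)-c\,\mathbb E_iT_i.$$

Under $\mathbb D^0$, the finite values among $T_1,\dots,T_n$ are distinct, so $\sum_if(T_i)\le1$. Averaging over $i$ and using concavity of the logarithm gives
$$\ln n\le c\mu+\ln(\mu+1)+\mu\ln(1+1/\mu)\le c\mu+\ln(\mu+1)+1.$$
The right side increases with $\mu$, and the learner's worst-case expected time is at least $\mu$. So the inequality holds with $N$ in place of $\mu$. Letting $\tau\uparrow1/2$ makes $c$ tend to $C(\alpha)$. The final statement now follows from Theorem 11. ∎

### 4.7 Learning Time in Terms of the Littlestone Dimension

**Definition.** For $V\subseteq H$, let $V_{x,y}=\{g\in V:g(x)=y\}$. The empty class has Littlestone dimension $-1$, and a nonempty class has dimension at least $0$. For $k\ge0$, $\operatorname{Ldim}(V)\ge k+1$ exactly when there are $x$ and $y\ne y'$ such that $V_{x,y}$ and $V_{x,y'}$ both have dimension at least $k$. Put $\ell=\operatorname{Ldim}(H)\ge1$.

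**Definition.** For nonempty $V$, let $f_V(x)$ be a label maximizing $\operatorname{Ldim}(V_{x,y})$.

This is Littlestone's predictor. It follows from the definition that
$$y\ne f_V(x)\quad\Longrightarrow\quad\operatorname{Ldim}(V_{x,y})<\operatorname{Ldim}(V).\tag{8}$$

Lemma 13 finds a hypothesis of error $O(\mathrm{OPT})$. Lemma 14 uses it to list predictors, one of which agrees with $h^*$ on almost all examples where $h^*$ is right. Theorem 15 rounds a selected predictor back into $H$.

**Lemma 13.** *With at most $24\ell$ queries, the learner can either end learning or select a rejected hypothesis $a$. With probability at least $1/26$, learning ends or $\operatorname{err}(a)\le14\,\mathrm{OPT}$.*

*Proof.* Keep a weighted list of nonempty subsets of $H$, initially $H$ alone with weight $1$. In each of $24\ell$ rounds, query a median of the predictors $f_V$ under the normalized weights. On receiving $(x,y)$, replace each $V$ with $f_V(x)\ne y$ by the two sets $V$ and $V_{x,y}$. Give each a quarter of the old weight, and discard empty sets. At the end, let $a$ be the query made in a uniformly random round.

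A round multiplies the total weight by at most $1-(1-p_x(y))/2\le e^{-(1-p_x(y))/2}$.

Follow one set containing $h^*$. When it is split, move to $V_{x,y}$ if $h^*(x)=y$, and stay with $V$ otherwise. By (8), there are at most $\ell$ moves. If $h^*$ errs on $k$ of the counter-examples, the total weight is therefore at least $4^{-\ell-k}$. Since $2\ln4<3$, the quantities
$$U_i=1-p_x(y)-3\cdot\mathbf 1[h^*(x)\ne y],$$
evaluated in round $i$, have sum at most $3\ell$. Here $U_i=0$ if round $i$ has no counter-example.

Call round $i$ *good* if learning ends by that round or its query has error at most $14\,\mathrm{OPT}$. This is determined before its counter-example is drawn. In a round that is not good, Lemma 2 shows that $U_i$ has conditional expectation at least $\frac{13}{28}-\frac3{14}=\frac14$. Always $U_i\ge-3$.

If $\rho$ is the probability that a uniformly random round is good, then $24\ell\,(\frac14-\frac{13}4\rho)\le3\ell$. Hence $\rho\ge1/26$. ∎

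**Lemma 14.** *Let $a\in H$ be a rejected hypothesis, let $\lambda=\operatorname{err}(a)$, and let $0<\eta\le1$. With $T=\lceil6\ell/\eta\rceil$ queries, the learner can construct a family $F$ of at most $(2eT/\ell)^\ell$ functions. With probability at least $1/2$, some $f\in F$ satisfies*
$$\mathbb D\big(h^*(x)=y\ne f(x)\big)\le2\eta\lambda.\tag{9}$$

*Proof.* Start with a list containing $(H,0)$. In each of $T$ steps, query $a$ to obtain $(x,y)$. For every pair $(V,j)$ already listed with $j<\ell$, draw $x'$ from $\mathbb P$ conditioned on $f_V(x')\ne a(x')$. Keep $(V,j)$, and add
$$(V_{x,y},\,j+1)\qquad\text{and}\qquad(V_{x',a(x')},\,j+1).$$
Omit any set that is empty or undefined. Let $F$ consist of the predictors $f_V$ of the final list. Then $|F|\le\sum_{j\le\ell}2^j\binom Tj\le(2eT/\ell)^\ell$.

Follow a listed set $V$ containing $h^*$, starting from $H$. If $f_V$ violates (9), then splitting the event in (9) according to whether $a(x)=y$ gives one of two cases.

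- $\mathbb D(h^*(x)=y\ne f_V(x),\ a(x)\ne y)>\eta\lambda$. Then the counter-example satisfies $h^*(x)=y\ne f_V(x)$ with probability at least $\eta$.
- $u:=\mathbb P(h^*(x)=a(x)\ne f_V(x))>\eta\lambda$. Then $d(f_V,a)\le u+d(h^*,a)\le u+2\lambda$. So $h^*(x')=a(x')\ne f_V(x')$ with probability at least $u/(u+2\lambda)\ge\eta/3$.

In either case, with probability at least $\eta/3$ we can move to a newly listed set that contains $h^*$ and, by (8), has smaller dimension. A set of dimension $0$ containing $h^*$ is $\{h^*\}$, whose predictor satisfies (9). So (9) is reached after at most $\ell$ moves, which take at most $3\ell/\eta$ expected steps. Markov's inequality finishes the proof. ∎

**Theorem 15.** *If $\alpha\ge2+\epsilon$ with $0<\epsilon\le1$, there is a learner with expected learning time $O(\ell\,\epsilon^{-2}\ln(2/\epsilon))$ on every $\alpha$-admissible $\mathbb D$. The implicit constant is absolute, and the learner does not need to know $\tau$.*

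*Proof.* Put $\eta=\epsilon/98$. Repeat the following attempt until a query is accepted.

Obtain $a$ from Lemma 13 and $F$ from Lemma 14. Let $d(f,H)=\min_{h\in H}d(f,h)$. By Lemma 1,
$$J(f):=\operatorname{err}(f)+d(f,H)=\big[d(f,a)+d(f,H)\big]-\lambda\,s(a,f).$$
The learner knows the bracket. By Hoeffding's inequality, $O(\eta^{-2}\ln(2|F|))$ further queries of $a$ estimate every $s(a,f)$ to within $\eta$, with probability at least $1/2$.

Divide $[-1,1]$ into $O(1/\eta)$ intervals of length at most $\eta$, and group $F$ by the interval containing the estimate. In each nonempty group, choose the function with the smallest bracket, and query a member of $H$ closest to it.

With probability at least $1/104$, either learning has already ended or all three random stages succeed. In the latter case, let $f$ satisfy (9). Both $\operatorname{err}(f)$ and $d(f,h^*)$ are at most $\mathrm{OPT}+2\eta\lambda$, so $J(f)\le2\,\mathrm{OPT}+4\eta\lambda$.

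The function $f'$ chosen from the group of $f$ has no larger bracket, and $s(a,f')\ge s(a,f)-3\eta$. By (1), the hypothesis closest to $f'$ has error at most
$$J(f')\le2\,\mathrm{OPT}+7\eta\lambda\le(2+\epsilon)\,\mathrm{OPT}\le\tau.$$
It is therefore accepted. Each attempt costs $O(\ell\epsilon^{-2}\ln(2/\epsilon))$ queries, and the expected number of attempts is at most $104$. ∎

**Theorem 16.** *For every integer $T\ge1$, there are $H$, $\mathbb P$ and $\tau$ with $\operatorname{Ldim}(H)=1$ such that every learner has expected learning time at least $T/2$ on some $2$-admissible $\mathbb D$. The same therefore holds for every $\alpha\le2$.*

*Proof.* Put $k=4T^2$. Let $\mathbb P$ be uniform on a set $X$ of size $T(k+1)+4Tk^2$. For each $k$-element set $A\subseteq X$, let $h_A$ take the label "$A$" on $A$ and the label $*$ elsewhere. Every label other than $*$ determines the hypothesis, so this class has dimension $1$.

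Choose distinct points $u_1,\dots,u_k$ uniformly at random, and let $U$ be their set. The true label is "$U$" on $u_1,\dots,u_T$, a new symbol $\#$ on the rest of $U$, and $*$ elsewhere. Set $\tau=2(k-T)/|X|$. Then $\operatorname{err}(h_U)=\tau/2$, so the distribution is $2$-admissible. For $A\ne U$, the hypothesis $h_A$ errs exactly on $A\cup U$. It is rejected whenever $|A\cap U|<2T$.

We help the learner by revealing $i$ whenever $u_i$ is returned. Call the run *clean* while no query set $A$ has contained an unrevealed $u_i$, and none of $u_1,\dots,u_T$ has been returned.

Condition on a clean transcript with fewer than $T$ queries. Its probability is the same for every placement of the unrevealed points outside the earlier query sets and answers. So these points are uniformly distributed among at least $4Tk^2$ remaining points. The next query set contains one of them with probability at most $k^2/(4Tk^2)=1/(4T)$.

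If it contains none, then $|A\cap U|<T$ and the query is rejected. The counter-example is then one of $u_1,\dots,u_T$ with probability at most $T/k=1/(4T)$.

Thus, with probability at least $1/2$, the run stays clean for $T$ queries, all of which are rejected. Averaging over the choice of the points gives the required $\mathbb D$. ∎

## 5. Discussion

Theorems 11 and 12 give the exact asymptotic price of an imperfect class. Reaching twice the optimal error takes about $5.3\log_2 n$ counter-examples in the worst case. For $\alpha=1+\epsilon$, the coefficient of $\ln n$ is asymptotic to $2/\epsilon^2$ as $\epsilon\to0$.

A single counter-example can contradict $h^*$ with probability close to $1/\alpha$. Nevertheless, the learning time is governed by a channel with only half that noise. The lower bound uses independent label flips, so no other pattern of label errors is harder to first order.

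The teacher's acceptance is a necessary part of the model. Let $H$ consist of the two constant binary functions, and let the label equal $1$ with probability $q\in(0,1)$, independently of $x$. The counter-example distributions do not depend on $q$. Counter-examples alone therefore cannot tell which hypothesis is better.

## 6. Conclusion and Future Work

Logarithmic learning time with proper queries does not require a correct hypothesis. For every $\alpha>1$, the optimal coefficient of $\ln|H|$ is $1/C(\alpha)$. A bound in terms of the Littlestone dimension alone holds exactly when $\alpha>2$.

Two questions remain. First, Algorithm 3 uses a fixed point in each round of Phase 2, and we make no claim about its running time. It would be useful to attain the optimal constant at the computational cost of Algorithm 1. Second, the lower-order terms in Theorems 11 and 12 do not match.
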